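\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\O{\Omega}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}

\begin{document}
\title{A Non-Conforming Method for Constrained Dirichlet Boundary Control on Polygons with Error Bounds Independent of the Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study box constrained Dirichlet boundary control of the Poisson equation, with tracking over the whole domain, on a simply connected polygon that need not be convex. The control cost is any continuous convex function, for instance a Tikhonov term with parameter $\alpha\ge0$. We discretize the test space of the ultra weak formulation by Morley elements and one singular function per reentrant corner, and the control by piecewise constants. On shape regular meshes, sufficiently fine if the polygon is not convex, we prove a best approximation estimate whose constant does not depend on the control cost. For a H\"older continuous desired state in $H^1$ and corner graded meshes with $O(h^{-2})$ triangles, the error is $O(h^2)$ in the objective, $O(h)$ in the state and $O(h^{1/2})$ in the $L_1$ norm of the control, uniformly in the control cost. An enriched control converges in $L_2$ with every order $s<1/2$, and with order $1/2$ for Tikhonov costs on convex polygons. The proofs rest on uniform regularity estimates. In particular, the optimal controls for such data are always bounded in $H^{1/2}$ uniformly in $\alpha$ if and only if the polygon is convex. We also show that the Crouzeix-Raviart discretization does not in general converge uniformly in $\alpha$.
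\end{abstract}
\noindent{\small{\bf Keywords:} Dirichlet boundary control, Morley element, Parameter robustness, Corner singularities, A priori error analysis}\\
\noindent{\small{\bf AMS subject classification:} 65N30, 65N15, 49M25, 49N60}

\section{Introduction}

Let $\O\subset\mathbb R^2$ be a bounded, simply connected Lipschitz polygon with boundary $\Gamma$. For real numbers $u_a<u_b$ put $U_{ad}:=\{u\in L_2(\Gamma):u_a\le u\le u_b\}$. The problem studied here is to minimize
\begin{align}\label{cost}
J(y,u):=\frac12\int_\O|y-y_d|^2\,dx+\int_\Gamma\Psi(u)\,ds
\end{align}
over $u\in U_{ad}$, subject to
\begin{align}\label{state}
-\Delta y=f\quad\text{in }\O,\qquad y=u\quad\text{on }\Gamma.
\end{align}
Here $f,y_d\in L_2(\O)$, and the \emph{control cost} $\Psi:[u_a,u_b]\to\mathbb R$ is convex and continuous. The main example is the Tikhonov cost $\Psi(u)=\alpha u^2/2$ with $\alpha\ge0$. Sparsity terms such as $|u|$ are also allowed. We write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the inner products of $L_2(\O)$ and $L_2(\Gamma)$, and understand \eqref{state} in the ultra weak sense:
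\begin{align}\label{uw}
(y,\Delta\phi)=-(f,\phi)+\langle u,\partial_n\phi\rangle\quad\forall~\phi\in X:=\{\phi\in H_0^1(\O):\Delta\phi\in L_2(\O)\}.
\end{align}

For a fixed $\alpha>0$ there is an extensive error analysis. It covers conforming elements on convex polygons \cite{CR,MRV}, general polygons \cite{AMPR1,AMPR2}, smooth domains \cite{DGH} and convex polyhedra \cite{PV}, as well as mixed and discontinuous Galerkin methods \cite{GY,BHY}. The orders for the control go up to $1$ on general quasi-uniform meshes and up to $3/2$ on superconvergence meshes. Our starting point is the article of Chowdhury and Garg \cite{CG}, continued in \cite{CS}, which pairs Crouzeix-Raviart states with piecewise constant controls on a convex polygon. Its two main assertions are an $H^{1/2}(\Gamma)$ bound for an enriched discrete control and an error estimate of order $h^{1/2}$.

The constants in these results degenerate as $\alpha\to0$, although $\alpha$ is often a small artificial parameter. Robust estimates for other control problems use a measure condition on the adjoint state, which forces a bang-bang solution \cite{DH,W}. For Dirichlet control with energy regularization, \cite{LLSY} couples the parameter to the mesh size. We ask whether \eqref{cost}--\eqref{state} can be approximated with optimal order \emph{uniformly in the control cost}, with no structural assumption on the solution. For the Crouzeix-Raviart scheme the answer is negative (Theorem \ref{lock}).

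We obtain a positive answer by discretizing the test space $X$ in \eqref{uw} instead of the state space. For this we use Morley functions, whose gradients are Crouzeix-Raviart fields. Theorem \ref{cea} is a best approximation estimate on shape regular meshes (fine enough, if $\O$ is not convex) with a constant independent of $\Psi$. To obtain rates we assume
\begin{align}\label{A}
f\in L_2(\O),\qquad y_d\in H^1(\O)\cap C^{0,\gamma}(\bar\O)\quad\text{for some }\gamma\in(0,1/2],
\end{align}
and use corner graded meshes with $O(h^{-2})$ triangles. Let $j$ be the reduced objective and $Q_h$ the enrichment of Section 3.2. Theorem \ref{main} gives, for every $s<1/2$,
\begin{gather*}
j(\bar u_h)-j(\bar u)\le Ch^2,\qquad \|\bar y-\bar y_h\|_{L_2(\O)}\le Ch,\\
\|\bar u-\bar u_h\|_{L_1(\Gamma)}\le Ch^{1/2},\qquad\|\bar u-Q_h\bar u_h\|_{L_2(\Gamma)}\le C_sh^s,
\end{gather*}
with constants independent of $\Psi$. For Tikhonov costs we also get $\sqrt\alpha\,\|\bar u-\bar u_h\|_{L_2(\Gamma)}\le Ch$. If in addition $\O$ is convex, then $s=1/2$ is allowed and $Q_h\bar u_h$ is bounded in $H^{1/2}(\Gamma)$, uniformly in $h$ and $\alpha\ge0$. The order $2$ for the objective and the threshold $1/2$ for the $L_2$ error cannot be improved in the class \eqref{A} (Theorem \ref{sharp}).

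The main difficulty is regularity. The usual argument reads the smoothness of $\bar u$ off the projection formula and loses a factor $1/\alpha$. We prove that $\bar u$ is bounded in $H^s(\Gamma)$, $s<1/2$, independently of $\Psi$ (Theorem \ref{Hs}). For Tikhonov costs the endpoint $s=1/2$ holds on convex polygons, by a monotonicity identity at the corners (Theorem \ref{endpoint}). It fails on every other polygon (Theorem \ref{jump}).

Several tools come from earlier work. The link between Dirichlet control and fourth order problems is known, see \cite{DC,LLSY} and the discussion in \cite{BHY}. Tangential differentiation of monotone boundary conditions is classical \cite{Br}, and our corner identity is in the spirit of Weiss \cite{We}. Right inverses of the Morley interpolation appear in \cite{Ga,VZ}. The edge estimate in Theorem \ref{approx} is modelled on the treatment of contact problems by Drouet and Hild \cite{DrH}.

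\section{Continuous Problem}

We write $\|\cdot\|_G$ for the norm of $L_2(G)$ and omit $G=\O$. The spaces $H^s(\Gamma)$ are defined by arclength. Constants in $\lesssim$, $\gtrsim$ and $\simeq$ never depend on $\Psi$ or $h$. Unless stated otherwise, they may depend on $\O$, $u_a$, $u_b$, the norms in \eqref{A}, the exponents involved and the mesh constants.

Let $A_j$ be the corners of $\O$, with angles $\omega_j\in(0,2\pi)\setminus\{\pi\}$. Put $\lambda_j:=\pi/\omega_j$ and $\lambda_*:=\min_j\lambda_j>1/2$. Let $r$ be the distance to the set of corners, and let $(r,\varphi)$ be polar coordinates near $A_j$. Set
\[
z_{jk}:=\eta_j(r)\,r^{k\lambda_j}\sin(k\lambda_j\varphi),\qquad k\ge1,
\]
where $\eta_j$ is a fixed smooth cut-off with small support, $0\le\eta_j\le1$ and $\eta_j=1$ near $A_j$. Then $\Delta z_{jk}\in C^\infty(\bar\O)$. Let $X_2:=H^2(\O)\cap H^1_0(\O)$ and $Z:=\operatorname{span}\{z_{j1}:\omega_j>\pi\}$. We use three facts from \cite[Section 4.3.1 and Theorem 4.4.3.7]{Gr}.
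\begin{itemize}
\item[(G1)] $(D^2\phi,D^2\psi)=(\Delta\phi,\Delta\psi)$ for $\phi,\psi\in X_2$.
\item[(G2)] $X=X_2\oplus Z$. The splitting $\phi=\phi_2+z_\phi$ satisfies $\|\phi_2\|_{H^2(\O)}+\|\Delta z_\phi\|\lesssim\|\Delta\phi\|$.
\item[(G3)] Let $q<\infty$ be sufficiently large. If $\phi\in X$ and $\Delta\phi\in L_q(\O)$, then $\phi=\phi_R+\sum_{k\lambda_j<2}c_{jk}z_{jk}$ with $\|\phi_R\|_{W^{2,q}(\O)}+\sum|c_{jk}|\lesssim\|\Delta\phi\|_{L_q(\O)}$.
\end{itemize}
By (G2), $X\subset C^{0,1/2}(\bar\O)$ and $\partial_n:X\to L_2(\Gamma)$ is bounded. Hence \eqref{uw} has the unique solution $y_f+Su$, where $y_f\in X$, $-\Delta y_f=f$, and
\begin{align}\label{S}
(Su,\Delta\phi)=\langle u,\partial_n\phi\rangle\quad\forall~\phi\in X.
\end{align}
The harmonic extension $S:L_2(\Gamma)\to L_2(\O)$ is bounded and injective. The maximum principle and density give $u_a\le Su\le u_b$ for $u\in U_{ad}$.

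\subsection{Optimality System}

Put $j(u):=J(y_f+Su,u)$.

\begin{theorem}\label{opt}
The functional $j$ has a unique minimizer $\bar u\in U_{ad}$. Let $\bar y:=y_f+S\bar u$, let $\theta\in X$ solve $-\Delta\theta=\bar y-y_d$, and put $p:=\partial_n\theta$. Then, for all $\phi\in X$ and $v\in U_{ad}$,
\begin{gather}
(\Delta\theta,\Delta\phi)=(y_d,\Delta\phi)+(f,\phi)-\langle\bar u,\partial_n\phi\rangle,\label{k1}\\
B(v):=\int_\Gamma\big(\Psi(v)-\Psi(\bar u)-p\,(v-\bar u)\big)\,ds\ge0,\label{k2}\\
j(v)-j(\bar u)=\tfrac12\|S(v-\bar u)\|^2+B(v).\label{k3}
\end{gather}
Conversely, an admissible control satisfying \eqref{k2} with its own adjoint state is optimal.
\end{theorem}
\begin{proof}
The functional $j$ is continuous and strictly convex on the bounded, closed, convex set $U_{ad}$, so it has a unique minimizer. Equation \eqref{k1} restates \eqref{uw}. By \eqref{S}, $(\bar y-y_d,Sv)=-\langle p,v\rangle$. Expanding the square gives \eqref{k3}, and \eqref{k2} is the first order condition for this convex problem.
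\end{proof}

By \eqref{k2}, $\bar u(x)$ minimizes $v\mapsto\Psi(v)-p(x)v$ over $[u_a,u_b]$ for almost every $x$. If $\Psi$ is strongly convex, then $\bar u=\beta(p)$ with $\beta$ nondecreasing and Lipschitz.

\begin{remark}\label{reg}
Let $u_i$ be the optimal control for the cost $\Psi(v)+v^2/i$. Then $j(u_i)-j(\bar u)\lesssim1/i$. By \eqref{k3}, $Su_i\to S\bar u$. Hence the adjoint states converge in $X$, and $u_i\rightharpoonup\bar u$ in $L_2(\Gamma)$. It therefore suffices to prove uniform bounds for strongly convex costs.
\end{remark}

\subsection{Regularity of the Optimal Control}

For the rest of this section we assume \eqref{A}. Abbreviate $u:=\bar u$, $y:=S\bar u$ and $g:=y_d-y_f$. Then $\Delta\theta=g-y$, $|y|\lesssim1$, and $g$ is bounded in $H^1(\O)\cap C^{0,\gamma}(\bar\O)$.

Apply (G3) to write $\theta=\theta_R+\theta_S$, and accordingly $p=p_R+p_S$. The number $\epsilon:=2/q$ may be taken as small as we like. The function $\theta_R$ is bounded in $C^{1,1-\epsilon}(\bar\O)$, its gradient vanishes at the corners, and
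\begin{align}\label{morrey}
\|D^2\theta_R\|_G\lesssim(\operatorname{diam}G)^{1-\epsilon}\quad\text{for }G\subset\O.
\end{align}
A prime denotes the derivative along a side. Near a corner, $p_S'$ is a combination of at most three nonconstant powers of $r$. Elsewhere it is smooth with bounded derivatives. A nontrivial combination of $k$ real powers has at most $k-1$ positive zeros. So $p_S'$ has at most three intervals of monotonicity near each end of a side, and
\begin{align}\label{tv}
\|p_S''\|_{L_1(I)}\lesssim1+\sup_I|p_S'|\quad\text{for every segment $I$ of a side.}
\end{align}

Suppose that $\Psi$ is strongly convex. Away from the corners, $u=\beta(p)$ is of class $C^{0,1-\epsilon}$. There we obtain successively $y\in H^1$, $\theta\in H^3$, $p\in H^{3/2}$ and $u\in H^1$. Moreover $p'u'\ge0$. This qualitative regularity justifies the computations below.

We also use Ne\v cas' inequality \cite{Ne}. On a bounded Lipschitz domain $G$, with a fixed $\xi\in C_c^\infty(G)$ of integral one, it reads $\|v\|_G\le C(\|\nabla v\|_{H^{-1}(G)}+|\int_Gv\xi|)$. For harmonic $y$ we have $\nabla\partial_2y=(\partial_2\partial_1y,-\partial_1\partial_1y)$, so
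\begin{align}\label{necas}
\|\partial_2y\|_G\le C\Big(\|\partial_1y\|_G+\Big|\int_Gy\,\partial_2\xi\Big|\Big).
\end{align}

For $x_0\in\Gamma$ let $D_\rho$ and $I_\rho$ be the parts of $\O$ and $\Gamma$ within distance $\rho$ of $x_0$. Fix $c_0\in(0,1/4)$ such that $D_{2\rho}$ is a half disc whenever $\rho\le c_0r(x_0)$.

\begin{lemma}\label{local}
Let $\Psi$ be strongly convex and $\rho\le c_0r(x_0)$. Then
\[
\|\nabla y\|_{D_\rho}^2+\|D^3\theta_R\|^2_{D_{\rho/2}}+\int_{I_\rho}p'u'\,ds\lesssim1+\rho^{-2}\|D^2\theta_R\|_{D_{2\rho}}^2+\sup_{I_{2\rho}}|p_S'|.
\]
The same holds with $(\theta_R,p_S)$ replaced by $(\theta,0)$.
\end{lemma}
\begin{proof}
Choose coordinates with $I_{2\rho}\subset\{x_2=0\}$. Let $\chi$ be the fourth power of a standard cut-off that equals one on $D_\rho$ and vanishes near the curved boundary of $D_{2\rho}$. Then $\rho|\nabla\chi|+\rho^2|\Delta\chi|\lesssim\chi^{1/2}$. Inserting tangential difference quotients of $\chi\,\partial_1\theta_R\in X_2$ into \eqref{S} gives
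\begin{align}\label{green}
\int_\Gamma\chi\,p_R'u'\,ds=(\Delta(\chi\,\partial_1\theta_R),\partial_1y).
\end{align}
We have $\Delta\partial_1\theta_R=\partial_1(g-\Delta\theta_S)-\partial_1y$. Since $\partial_1\theta_R$ vanishes on $I_{2\rho}$, also $\|\partial_1\theta_R\|_{D_{2\rho}}\lesssim\rho\|D^2\theta_R\|_{D_{2\rho}}$. Young's inequality yields
\[
\int_\Gamma\chi\,p_R'u'\,ds+\tfrac12\|\chi^{1/2}\partial_1y\|^2\le C\big(1+\rho^{-2}\|D^2\theta_R\|_{D_{2\rho}}^2\big).
\]
Since $u$ is bounded, \eqref{tv} gives
\[
\int_\Gamma\chi\,p_S'u'\,ds=-\int_\Gamma(\chi p_S')'u\,ds\le C\big(1+\sup_{I_{2\rho}}|p_S'|\big).
\]
Adding these inequalities and using $p'u'\ge0$ bounds $\partial_1y$ and the boundary integral. The scaled form of \eqref{necas} bounds $\partial_2y$. Finally, the standard estimate at a flat boundary gives $\|D^3\theta_R\|_{D_{\rho/2}}\lesssim\|\nabla\Delta\theta_R\|_{D_\rho}+\rho^{-1}\|D^2\theta_R\|_{D_\rho}$. The proof for the splitting $\theta=\theta+0$ is the same.
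\end{proof}

The singular part enters this bound linearly, not quadratically. This is what allows reentrant corners. Define
\[
\mu_\O:=\min\big\{1,\ \lambda_*/2,\ \min\{k\lambda_j-1:k\lambda_j>1\}\big\}>0.
\]

\begin{lemma}\label{weighted}
Let $\Psi$ be strongly convex, $0<\mu<\mu_\O$ and $\epsilon<1-\mu$. Then
\[
\int_\O r^{2-2\mu}\big(|\nabla y|^2+|D^3\theta_R|^2\big)\,dx+\int_\Gamma r^{2-2\mu}\big(p'u'+|p_S''|\big)\,ds\lesssim1.
\]
\end{lemma}
\begin{proof}
Cover $\{R\le r\le2R\}$ by a bounded number of half discs $D_{\rho/2}$ and of discs whose fourfold enlargements lie in $\O$, all of radius $\simeq R$. On the half discs use Lemma \ref{local}, \eqref{morrey}, \eqref{tv} and $|p_S'|\lesssim r^{\lambda_*-2}$. On the discs use $|\nabla y|\lesssim1/R$ and interior regularity. The unweighted integrals over this layer are then $\lesssim R^{-2\epsilon}+R^{\lambda_*-2}$. Multiply by $R^{2-2\mu}$ and sum over dyadic $R$.
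\end{proof}

\begin{theorem}\label{Hs}
Assume \eqref{A}. For every $s<1/2$ we have $\|\bar u\|_{H^s(\Gamma)}\lesssim1$, uniformly over all continuous convex $\Psi$.
\end{theorem}
\begin{proof}
By Remark \ref{reg} we may take $\Psi$ strongly convex. For small $\tau>0$ put $\delta_\tau u(x):=u(x+\tau)-u(x)$, where $x$ is arclength. On each side $|\delta_\tau p_R|\le K\tau$ with $K:=C\tau^{-\epsilon}$. Take $C$ so large that $|p_S'|\ge K$ occurs only where some $\eta_j$ equals one. By the count of zeros above, each side splits into a bounded number of intervals $(a,b)$, on each of which $p_S'\ge K$, or $p_S'\le-K$, or $|p_S'|\le K$.

In the first two cases $\delta_\tau p$ has one sign on $(a,b-\tau)$, and so does $\delta_\tau u$. Hence
\[
\int_a^{b-\tau}|\delta_\tau u|^2\lesssim\Big|\int_a^{b-\tau}\delta_\tau u\Big|\lesssim\tau.
\]
In the third case, cover $(a,b)$, up to a set of length $O(\tau)$, by $O(|\log\tau|)$ segments $I_{\rho/2}$ with $I_{2\rho}\subset(a,b)$ and $2\tau\le\rho\le c_0r(x_0)$. This is done by taking $\rho$ proportional to the distance from $x_0$ to $\{a,b\}$. The trace theorem, Lemma \ref{local} and \eqref{morrey} give
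\[
\|\delta_\tau u\|^2_{I_{\rho/2}}\lesssim\tau\|\nabla y\|_{D_\rho}^2\lesssim\tau^{1-2\epsilon}.
\]
The remaining part of $\Gamma$ has length $O(\tau)$. Thus $\|\delta_\tau u\|_\Gamma^2\lesssim\tau^{1-2\epsilon}|\log\tau|$, which proves the claim for $s<1/2-\epsilon$.
\end{proof}

\begin{theorem}\label{endpoint}
Assume \eqref{A}. If $\O$ is convex and $\Psi(v)=\alpha v^2/2$, then $\|\bar y\|_{H^1(\O)}+\|\bar u\|_{H^{1/2}(\Gamma)}\lesssim1$, uniformly in $\alpha\ge0$.
\end{theorem}
\begin{proof}
We may assume $\alpha>0$. Then $u=P(p/\alpha)$, where $P$ is the projection onto $[u_a,u_b]$. By Lemma \ref{weighted} it suffices to bound $\nabla y$ near one corner $A$, with angle $\omega$ and $\lambda=\pi/\omega>1$.

Put $r=r_0e^t$, with $r_0$ so small that $\Sigma:=(-\infty,10)\times(0,\omega)$ corresponds to a sector of $\O$. In this proof, derivatives and integrals refer to the variables $(t,\varphi)$. We write $\tilde\Delta=\partial_t^2+\partial_\varphi^2$, and $\partial_\nu$ is the normal derivative on the two lateral sides $\partial'\Sigma$. Dirichlet integrals and identity \eqref{S} are invariant under this change of variables. Set $w:=\theta/r^2$. Then
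\begin{align}\label{strip}
(\partial_t+2)^2w+w_{\varphi\varphi}=g-y\ \text{ in }\Sigma,\qquad w=0,\quad p=r\,\partial_\nu w\ \text{ on }\partial'\Sigma.
\end{align}
Since $\theta$ is Lipschitz, $|w|+|w_t|\lesssim e^{-t}$. Since $g$ is H\"older continuous, $G:=g-g(A)$ is bounded in $H^1(\Sigma)$.

\emph{Step 1: the first mode.} Expand $w=\sum_kw_k(t)\sin k\lambda\varphi$. Then $(\partial_t+2)^2w_k-k^2\lambda^2w_k$ is bounded uniformly in $k$ and $t$. The homogeneous solution $e^{-(2+k\lambda)t}$ is excluded by the growth of $w$. For $k\ge2$ we have $k\lambda>2$, and hence
\[
|w_k(t)|\lesssim(k^2\lambda^2-4)^{-1}+e^{(k\lambda-2)(t-10)}.
\]
So $w-w_1\sin\lambda\varphi$ is bounded for $t<9$. By local $W^{2,q}$ estimates, it is bounded in $H^2$ and in $C^{1,3/4}$ on each cell $(t-1,t)\times(0,\omega)$ with $t\le8$.

For $k=1$ the operator factors as $(\partial_t+2+\lambda)(\partial_t+2-\lambda)$. Integration from $-\infty$ shows that $\partial_tw_1+(2-\lambda)w_1$ is bounded. Put $m:=1+|w_1|$ and fix $\kappa$ with $\max\{0,2-\lambda\}<\kappa<1$. It follows that
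\begin{align}\label{growth}
|\partial_tw_1|+|\partial_t^2w_1|\lesssim m,\qquad m(t')\lesssim e^{\kappa(t-t')}m(t)\quad\text{for }t'<t.
\end{align}
In particular, $m$ varies by a bounded factor on intervals of bounded length. On both lateral sides and for $t\le3$,
\begin{align}\label{pform}
p=r\big(-\lambda w_1+O(1)\big),\qquad\|p\|_{C^{0,3/4}[t-2,t+2]}\lesssim r\,m(t).
\end{align}
Fix $L>1$ such that $m\ge L$ implies that $|p|\ge rm/2$ and that $p$ has the sign of $-w_1$, on both sides.

\emph{Step 2: scales on which the control is known.} Let $t_0$ be the largest $t\le0$ with $rm\le2\alpha\max\{|u_a|,|u_b|\}$. It exists because $rm\to0$ as $t\to-\infty$. Let $[t_1,t_2]$ be the convex hull, possibly empty, of $\{t\in[t_0,0]:m(t)\le L\}$. The set $(t_0,0)\setminus[t_1,t_2]$ consists of at most two intervals. On each of them $u$ equals a single constant $c\in\{u_a,u_b\}$ on both lateral sides. On $(-\infty,t_0+3)$ take $c=P(0)$. There \eqref{growth} and \eqref{pform} give
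\[
\|u-c\|_{C^{0,3/4}[t-2,t+2]}\lesssim rm/\alpha\lesssim e^{(1-\kappa)(t-t_0)}.
\]
Thus, over each of these at most three intervals, $u-c$ has an extension $V$ to the strip with $|V|\lesssim1$ and $\int|\nabla V|^2\lesssim1$. Test $\tilde\Delta y=0$ with $\zeta(t)^2(y-c-V)$, where the cut-off $\zeta$ has compact support in the interval and varies only on two unit intervals. This gives $\int\zeta^2|\nabla y|^2\lesssim1$. Since Lemma \ref{weighted} covers $t\ge-1$, only the range $t_1-1\le t\le t_2+1$ remains.

\emph{Step 3: the monotonicity identity.} Let $\chi(t)$ be a cut-off equal to one on this range and supported in $[t_1-2,t_2+2]$. For $|t-t_i|\le5$, $i=1,2$, we have $m\lesssim1$, so $w$ is bounded in $H^2$ there. By the second form of Lemma \ref{local} and interior estimates, $y$ is bounded in $H^1$ and $w$ in $H^3$ on the two cells where $\chi$ varies. Consequently every term below that contains a derivative of $\chi$ is $O(1)$. No bound on $m$ between $t_1$ and $t_2$ is needed. Define
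\[
W:=w_t+w,\qquad H:=y-g(A)+4W.
\]
By \eqref{strip},
\[
\tilde\Delta w=G-H,\qquad\tilde\Delta W=(\partial_t+1)(G-H),\qquad\partial_\nu W=dp/dr.
\]
So $\partial_\nu W\,u_t\ge0$. As in \eqref{green},
\[
0\le\int_{\partial'\Sigma}\chi\,\partial_\nu W\,u_t=\int_\Sigma\tilde\Delta(\chi W)\,y_t=\int_\Sigma\chi\,\tilde\Delta W\,(H_t-4W_t)+O(1).
\]
Since $W_t=0$ on $\partial'\Sigma$, we have $\int\chi\tilde\Delta W\,W_t=-\frac12\int\chi\,\partial_t|\nabla W|^2+O(1)=O(1)$. Likewise $\int\chi HH_t=O(1)$. Therefore
\begin{align}\label{mono}
\int_{\partial'\Sigma}\chi\,\partial_\nu W\,u_t+\int_\Sigma\chi H_t^2=\int_\Sigma\chi\,(G_t+G)H_t+O(1),
\end{align}
and $\int\chi H_t^2\lesssim1$. Now $\tilde\Delta w_t=G_t-H_t$ and $w_t=0$ on $\partial'\Sigma$. The $H^2$ estimate for the Dirichlet problem in an infinite strip gives $\|\chi w_t\|_{H^2(\Sigma)}\lesssim1$. As $y_t=H_t-4w_{tt}-4w_t$, we obtain
\begin{align}\label{yt}
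\|\chi y_t\|_\Sigma+\|\chi w_t\|_\Sigma\lesssim1.
\end{align}

\emph{Step 4: comparison of the two sides.} A superscript $o$ denotes the odd part about $\varphi=\omega/2$. By \eqref{strip} and \eqref{yt},
\[
\tilde\Delta w^o+4w^o+y^o=F:=G^o-4w_t^o,\qquad\|\chi F\|_\Sigma\lesssim1.
\]
The control is the same nondecreasing function of $p$ on both sides, so $y^o\,\partial_\nu w^o\ge0$ on $\partial'\Sigma$. Hence $\int\tilde\Delta(\chi^2w^o)\,y^o\ge0$, which gives
\[
\|\chi y^o\|_\Sigma^2+4\int_\Sigma\chi^2w^oy^o\le C\|\chi y^o\|_\Sigma+C.
\]
Since $w^o$ contains only modes with $k\ge2$, testing its equation with $\chi^2w^o$ gives
\[
\int_\Sigma\chi^2w^oy^o\ge(4\lambda^2-4)\|\chi w^o\|_\Sigma^2-C\|\chi w^o\|_\Sigma-C.
\]
The right hand side is bounded below because $\lambda>1$. So $\|\chi y^o\|_\Sigma\lesssim1$. Finally, apply \eqref{necas} on each unit cell $Q$, with $\xi$ even about $\varphi=\omega/2$. This gives $\|y_\varphi\|_Q\lesssim\|y_t\|_Q+\|y^o\|_Q$. Summing the squares over the cells in the remaining range completes the proof.
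\end{proof}

\begin{theorem}\label{jump}
If $\O$ is not convex, there are data satisfying \eqref{A} for which the optimal control for $\Psi=0$ jumps from $u_a$ to $u_b$ at a corner. For these data the Tikhonov optimal controls are unbounded in $H^{1/2}(\Gamma)$ as $\alpha\to0$.
\end{theorem}
\begin{proof}
Take a corner with angle $\omega>\pi$, exponent $\lambda<1$ and cut-off $\eta$. Put $\psi:=\varphi-\omega/2$, $c:=(u_a+u_b)/2$ and $d:=(u_b-u_a)/\omega$. Let $u\in U_{ad}$ be the boundary value of $c+d\eta\psi$. Then $Su-c-d\eta\psi\in X$. Define
\[
\theta:=\tilde\eta(r)\Big(r^{2\lambda}\sin2\lambda\varphi+\frac{d\,r^2}{4}\Big(\frac{\omega\sin2\psi}{2\sin\omega}-\psi\Big)\Big)\in X,
\]
where the cut-off $\tilde\eta\ge0$ equals one near the corner and has small support in $\{\eta=1\}$. Near the corner $\Delta\theta=-d\psi$. Hence $f:=0$ and $y_d:=Su+\Delta\theta$ satisfy \eqref{A}.

On the sides $\varphi=\omega$ and $\varphi=0$ we have $p=\tilde\eta\,(\pm2\lambda r^{2\lambda-1}+O(r))$, respectively, and $p=0$ elsewhere. As $2\lambda-1<1$, $p>0$ only where $u=u_b$, and $p<0$ only where $u=u_a$. So \eqref{k2} holds and $u$ is optimal. Since $u\notin H^{1/2}(\Gamma)$, the last claim follows from the weak convergence in Remark \ref{reg}.
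\end{proof}

\section{Preliminaries}

We use the following notation.
\begin{itemize}
\item $\cT_h$ is a conforming triangulation of $\O$ with all angles at least $\rho_0>0$.
\item $h_T$ is the diameter of $T\in\cT_h$, $h:=\max_Th_T$ and $r_T:=\max_Tr$.
\item $\cE_h^b$ is the set of boundary edges, and $h_e$ is the length of an edge $e$.
\item $U_h$ is the space of functions on $\Gamma$ that are constant on each $e\in\cE_h^b$, and $U_{h,ad}:=U_h\cap U_{ad}$.
\item $P_0$ and $\Pi_0$ take mean values on boundary edges and on triangles, respectively.
\item $\nabla_h$, $D_h^2$ and $\Delta_h$ act triangle by triangle.
\end{itemize}
We call the meshes \emph{graded} if, for a fixed $\mu\in(0,\mu_\O)$,
\begin{align}\label{graded}
h_T\simeq h\,r_T^{1-\mu}\quad\forall~T\in\cT_h.
\end{align}
These are the usual corner graded meshes. They have $\simeq h^{-2}$ triangles and $\simeq h^{-1}$ boundary edges. A bounded number of triangles touch a corner, and these have $h_T\simeq h^{1/\mu}$. On every other triangle $r\simeq r_T$.

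\subsection{Morley Interpolation Operator}

The Morley space $M_h$ consists of the piecewise quadratic functions that are continuous at the vertices, vanish at the boundary vertices, and have a normal derivative with continuous mean across each interior edge. Their gradients are continuous at the midpoints of interior edges. Their tangential derivatives vanish at the midpoints of boundary edges.

The interpolation $I_h:X_2\to M_h$ preserves vertex values and edge means of the normal derivative. It satisfies (see, e.g., \cite{Ga})
\begin{align}\label{IM}
D_h^2I_h\phi=\Pi_0D^2\phi,\qquad P_0\partial_nI_h\phi=P_0\partial_n\phi,\qquad\|\phi-I_h\phi\|\lesssim h^2\|D^2\phi\|.
\end{align}
Our discrete test space is $X_h:=M_h\oplus Z$, so $X_h=M_h$ if $\O$ is convex. We extend $I_h$ to $X$ by $I_hz:=z$ for $z\in Z$. For $\phi\in X_2+M_h$ and $z\in Z$ put $\|\phi+z\|_h^2:=\|D_h^2\phi\|^2+\|\Delta z\|^2$.

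\subsection{Enrichment Operators}

The first operator acts on test functions. It is a variant of those in \cite{Ga,VZ}.

\begin{lemma}\label{E}
There is a linear map $E_h:X_h\to X$ with $I_hE_h\phi_h=\phi_h$ and $\|\Delta E_h\phi_h\|\lesssim\|\phi_h\|_h$. The constant depends only on $\O$ and $\rho_0$.
\end{lemma}
\begin{proof}
Put $E_hz:=z$ on $Z$. For $\phi_h\in M_h$ let $E_h\phi_h$ be the $C^1$ piecewise quintic Argyris function with the following degrees of freedom. Its vertex values and its edge means of the normal derivative are those of $\phi_h$. Its second derivatives vanish at the vertices. Its gradient at a vertex is the average of the adjacent values of $\nabla_h\phi_h$, with the tangential component set to zero on $\Gamma$ and the whole gradient set to zero at the corners. Then $E_h\phi_h\in X_2$ and $I_hE_h\phi_h=\phi_h$.

By the midpoint properties of $\nabla_h\phi_h$, the assigned gradient at a vertex differs from each adjacent value by at most $C\|D_h^2\phi_h\|_G$, where $G$ is the patch of that vertex. Scaling and summation give the bound.
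\end{proof}

In particular, $\|\cdot\|_h$ is a norm on $X_h$.

The second operator acts on controls. Divide each side of $\Gamma$ into equal cells $K$ of length $\simeq h$, independently of $\cT_h$. Let $\xi_K\ge0$ be a rescaled copy of a fixed smooth bump, supported in the middle half of $K$, with $\int_K\xi_K=|K|$. For $v\in L_2(\Gamma)$ let $Q_hv$ take the value $|K|^{-1}\langle v,\xi_K\rangle$ at the midpoint of $K$, and let it be linear in arclength between consecutive midpoints. Then $Q_h$ maps $U_{ad}$ into $U_{ad}\cap C(\Gamma)$.

\begin{lemma}\label{Q}
For $0\le s\le1/2$,
\[
h^{-s}\|v-Q_hv\|_\Gamma+\|Q_hv\|_{H^s(\Gamma)}\lesssim\|v\|_{H^s(\Gamma)},\qquad\|Q_hv\|_{H^s(\Gamma)}\lesssim h^{-s-1/2}\|Sv\|.
\]
\end{lemma}
\begin{proof}
The operator $Q_h$ is local, is bounded in $L_2$ and preserves constants. So the first estimate holds for $s=0$ and $s=1$, and hence for intermediate $s$.

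For the second, let $x_1$ be the coordinate along $K$ and $x_2$ the inward normal coordinate. Put $\phi_K:=-\xi_K(x_1)\,x_2\,\eta(x_2/h)$, with a fixed cut-off $\eta$ of sufficiently small support. The functions $\phi_K\in X_2$ have disjoint supports, $\partial_n\phi_K=\xi_K$ and $\|\Delta\phi_K\|\lesssim1$. By \eqref{S},
\begin{align}\label{bessel}
\sum_K\langle v,\xi_K\rangle^2\lesssim\|Sv\|^2.
\end{align}
This proves the case $s=0$. An inverse inequality gives the rest.
\end{proof}

\begin{remark}
In \cite{CG} the enrichment is the inverse of $P_0$ on continuous piecewise linear functions, for an odd number of boundary edges. The function with nodal values $1,-1,\dots,-1,1$ has mean zero on all edges but one. On quasi-uniform meshes that inverse therefore has $L_2$ operator norm $\gtrsim h^{-1/2}$, contrary to the uniform bound stated there. We use no result of \cite{CG}.
\end{remark}

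\section{Non-Conforming Analysis of the State Equation}

By \eqref{uw}, the tracking error $\|y_f+Sv-y_d\|$ is the norm of the functional
\[
\phi\mapsto(y_d,\Delta\phi)+(f,\phi)-\langle v,\partial_n\phi\rangle
\]
on $X$, when $X$ is normed by $\|\Delta\phi\|$. We compute this norm on $X_h$ instead. For $\phi,\psi\in X_2+M_h$ and $z,\tilde z\in Z$ define
\[
a_h(\phi+z,\psi+\tilde z):=(D_h^2\phi,D_h^2\psi)+(\Delta_h\phi,\Delta\tilde z)+(\Delta z,\Delta_h\psi)+(\Delta z,\Delta\tilde z).
\]
By (G1), this form equals $(\Delta\cdot,\Delta\cdot)$ on $X$.

\begin{lemma}\label{coer}
There is $h_0>0$ such that $a_h(\phi_h,\phi_h)\simeq\|\phi_h\|_h^2$ on $X_h$ for $h\le h_0$. The constants and $h_0$ depend only on $\O$ and $\rho_0$. If $\O$ is convex, one may take $h_0=\infty$.
\end{lemma}
\begin{proof}
Only the lower bound for $Z\ne\{0\}$ needs proof. For $z\in Z$ choose $\psi_z\in X_2$ such that $\Delta\psi_z$ is the orthogonal projection of $\Delta z$ onto the closed space $\Delta X_2$. Since $Z$ is finite dimensional and $Z\cap X_2=\{0\}$, we have $\|D^2\psi_z\|=\|\Delta\psi_z\|\le\kappa_0\|\Delta z\|$ with $\kappa_0<1$.

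By (G1), the matrix field $N_z:=(\Delta z)\mathrm{Id}-D^2\psi_z$ is orthogonal to $D^2X_2$. For $\phi\in M_h$ we have $D_h^2\phi=\Pi_0D^2E_h\phi$, so
\[
(\Delta z,\Delta_h\phi)=(D^2\psi_z,D_h^2\phi)+(\Pi_0N_z-N_z,D^2E_h\phi).
\]
As $h\to0$, $\|\Pi_0N_z-N_z\|\to0$ uniformly on the unit ball of $Z$. For small $h$ it follows that $|(\Delta z,\Delta_h\phi)|\le\frac{1+\kappa_0}2\|\Delta z\|\|D_h^2\phi\|$, which gives the claim.
\end{proof}

From now on $h\le h_0$. For $v_h\in U_h$ define $\theta_h(v_h)\in X_h$ by
\begin{align}\label{dstate}
a_h(\theta_h(v_h),\phi_h)=(y_d,\Delta_h\phi_h)+(f,\phi_h)-\langle v_h,\partial_n\phi_h\rangle\quad\forall~\phi_h\in X_h.
\end{align}
The associated discrete state is $y_d-\Delta_h\theta_h(v_h)$. With the splitting $\theta=\theta_2+z_\theta$ of (G2), put
\[
\cA_h:=\|(1-\Pi_0)D^2\theta_2\|+\|(1-\Pi_0)(y_d-\Delta z_\theta)\|+h^2\|f\|.
\]

\begin{theorem}\label{cons}
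For all $v_h\in U_h$ and $\phi\in X$,
\[
\big|a_h(I_h\theta-\theta_h(v_h),I_h\phi)-\langle v_h-\bar u,\partial_n\phi\rangle\big|\lesssim\cA_h\|\Delta\phi\|.
\]
The constant depends only on $\O$ and $\rho_0$.
\end{theorem}
\begin{proof}
By \eqref{IM}, $\langle v_h,\partial_nI_h\phi\rangle=\langle v_h,\partial_n\phi\rangle$. By \eqref{k1} and \eqref{dstate}, the expression inside the absolute value is therefore
\[
a_h(I_h\theta,I_h\phi)-a_h(\theta,\phi)+(y_d,\Delta\phi-\Delta_hI_h\phi)+(f,\phi-I_h\phi).
\]
Using \eqref{IM} again, this equals
\[
-\big((1-\Pi_0)D^2\theta_2,\,D^2\phi_2+(\Delta z_\phi)\mathrm{Id}\big)+\big((1-\Pi_0)(y_d-\Delta z_\theta),\Delta\phi_2\big)+(f,\phi_2-I_h\phi_2).
\]
The bound follows from (G2) and \eqref{IM}.
\end{proof}

\begin{theorem}\label{approx}
Assume \eqref{A} and \eqref{graded}. Then, uniformly in $\Psi$,
\[
\cA_h^2+\sum_{e\in\cE_h^b}h_e\|\bar u-P_0\bar u\|_e^2+j(P_0\bar u)-j(\bar u)\lesssim h^2.
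\]
\end{theorem}
\begin{proof}
We use the notation of Section 2.2 with $\epsilon<1-\mu$. Jensen's inequality gives $B(P_0u)\le\langle p,u-P_0u\rangle$. By \eqref{k3}, the last term is thus controlled by $\|S(u-P_0u)\|^2$ and $\langle p,u-P_0u\rangle$. Bounds for these two quantities, and for the first two terms, pass to the limit in Remark \ref{reg}. So we may take $\Psi$ strongly convex.

\emph{Step 1: the first two terms.} The difference $\theta_2-\theta_R$ contains only singular functions with exponents larger than $1+\mu$. By Lemma \ref{weighted}, $\|r^{1-\mu}D^3\theta_2\|\lesssim1$. On triangles touching a corner, \eqref{morrey} gives $\|D^2\theta_2\|_T\lesssim h_T^\mu\simeq h$. Poincar\'e's inequality and \eqref{graded} now yield $\cA_h\lesssim h$.

If $e$ is a boundary edge of a triangle $T$ that touches no corner, then $h_e\|u-P_0u\|_e^2\lesssim h_T^2\|\nabla y\|_T^2$. The other edges contribute $O(h^2)$, since $u$ is bounded. So Lemma \ref{weighted} bounds the second term.

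\emph{Step 2: the harmonic extension.} For $\phi\in X_2$ we have $\|(1-P_0)\partial_n\phi\|_e\lesssim h_e^{1/2}\|D^2\phi\|_T$. Step 1 then gives $|\langle u-P_0u,\partial_n\phi\rangle|\lesssim h\|D^2\phi\|$. For $z\in Z$ with $\|\Delta z\|=1$,
\[
|\langle u-P_0u,\partial_nz\rangle|\lesssim\|(1-P_0)\partial_nz\|_{L_1(\Gamma)}\lesssim h\int_\Gamma r^{\lambda_*-1-\mu}\,ds+h^{\lambda_*/\mu}\lesssim h.
\]
By \eqref{S} and (G2), $\|S(u-P_0u)\|\lesssim h$.

\emph{Step 3: the term $\langle p,u-P_0u\rangle$.} We have $|p|\lesssim r^{1-\epsilon}+r^{\lambda_*-1}$. A boundary edge of a triangle $T$ touching a corner therefore contributes $\lesssim\|p\|_{L_1(e)}\lesssim h_T^{2\mu}\simeq h^2$.

Let $e=(x_-,x_+)\subset\partial T$ be any other boundary edge, with midpoint $x_e$, and put $b:=(x-x_-)(x_+-x)/2$. Write $p'=c+d$, where $c$ is constant and $d$ has mean zero. Then $p=c\,(x-x_e)+D$ with $D'=d$. Since $\int_e(x-x_e)u=\int_ebu'$,
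\begin{align}\label{edge}
\int_ep\,(u-P_0u)=\int_eb\,p'u'-\int_eb\,d\,u'+\int_e(D-P_0D)(u-P_0u).
\end{align}
The first term on the right is at most $h_e^2\int_ep'u'$. Split $d=d_R+d_S$ into mean free parts, according to $p=p_R+p_S$.

We have $|d_S|\le\|p_S''\|_{L_1(e)}$. After an integration by parts in the second term, $d_S$ contributes $\lesssim h_e^2\|p_S''\|_{L_1(e)}$ to the last two terms of \eqref{edge}.

Extend $d_R$ to $T$ as the mixed second derivative of $\theta_R$ minus its mean on $e$. Then $\|d_R\|_T+h_e^{1/2}\|d_R\|_e\lesssim h_e\|D^3\theta_R\|_T$. Extend $b$ as the quadratic that vanishes on the other two edges. Green's formula gives
\[
\Big|\int_eb\,d_Ru'\Big|=\Big|\int_T\big(\partial_1(bd_R)\,\partial_2y-\partial_2(bd_R)\,\partial_1y\big)\Big|\lesssim h_e^2\|D^3\theta_R\|_T\|\nabla y\|_T.
\]
The contribution of $d_R$ to the last term of \eqref{edge} is at most $h_e\|d_R\|_e\|u-P_0u\|_e$, which has the same bound. Altogether,
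\[
\int_ep\,(u-P_0u)\lesssim h_T^2\Big(\int_e\big(p'u'+|p_S''|\big)+\|D^3\theta_R\|_T^2+\|\nabla y\|_T^2\Big).
\]
Sum over $e$ and apply \eqref{graded} and Lemma \ref{weighted}.
\end{proof}

\section{Discrete Control Problem and Error Estimate}

The discrete problem is
\begin{align}\label{dp}
\min_{v_h\in U_{h,ad}}\ \tfrac12a_h(\theta_h(v_h),\theta_h(v_h))+\int_\Gamma\Psi(v_h)\,ds.
\end{align}
The boundary edge means of $\partial_n\phi_h$ are degrees of freedom of $M_h$, so the affine map $v_h\mapsto\theta_h(v_h)$ is injective. Hence \eqref{dp} is strictly convex, also for $\Psi=0$, and has a unique solution $\bar u_h$. Put $\bar\theta_h:=\theta_h(\bar u_h)$ and $\bar y_h:=y_d-\Delta_h\bar\theta_h$. The first order condition is
\begin{align}\label{dvi}
\langle\partial_n\bar\theta_h,v_h-\bar u_h\rangle\le\int_\Gamma\big(\Psi(v_h)-\Psi(\bar u_h)\big)\,ds\quad\forall~v_h\in U_{h,ad}.
\end{align}

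\begin{theorem}\label{cea}
Let $f,y_d\in L_2(\O)$, let $\Psi$ be continuous and convex, and let $\cT_h$ be any shape regular mesh with $h\le h_0$. Then
\[
j(\bar u_h)-j(\bar u)+\|\theta-\bar\theta_h\|_h^2+\|\bar y-\bar y_h\|^2\le C\Big(\min_{v_h\in U_{h,ad}}j(v_h)-j(\bar u)+\cA_h^2\Big),
\]
where $C$ depends only on $\O$ and $\rho_0$.
\end{theorem}
\begin{proof}
Put $\delta:=I_h\theta-\bar\theta_h$ and let $v_h\in U_{h,ad}$. Apply Theorem \ref{cons} to $\bar u_h$ with $\phi=E_h\delta$. By Lemma \ref{E} and \eqref{S},
\[
a_h(\delta,\delta)\le\langle\bar u_h-v_h,\partial_nE_h\delta\rangle+C\big(\|S(v_h-\bar u)\|+\cA_h\big)\|\delta\|_h.
\]
Since $\bar u_h-v_h$ is piecewise constant, \eqref{IM} and \eqref{dvi} give
\[
\langle\bar u_h-v_h,\partial_nE_h\delta\rangle=\langle\bar u_h-v_h,p-\partial_n\bar\theta_h\rangle\le B(v_h)-B(\bar u_h).
\]
Lemma \ref{coer}, Young's inequality and \eqref{k3} yield
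\[
\|\delta\|_h^2+B(\bar u_h)\lesssim j(v_h)-j(\bar u)+\cA_h^2.
\]
Theorem \ref{cons} with arbitrary $\phi$ also gives $\|S(\bar u_h-\bar u)\|\lesssim\|\delta\|_h+\cA_h$. With \eqref{k3}, this bounds $j(\bar u_h)-j(\bar u)$. Finally, $\|\theta-I_h\theta\|_h\le\cA_h$ and $\bar y-\bar y_h=\Delta_h(\bar\theta_h-\theta)$.
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{A}, and let the meshes satisfy \eqref{graded} and $h\le h_0$. For every continuous convex $\Psi$ and every $s\in[0,1/2)$,
\begin{gather}
j(\bar u_h)-j(\bar u)\lesssim h^2,\qquad\|\bar y-\bar y_h\|+\|S(\bar u-\bar u_h)\|\lesssim h,\label{m1}\\
\|\bar u-\bar u_h\|_{L_1(\Gamma)}\lesssim h^{1/2},\label{m2}\\
\|\bar u-Q_h\bar u_h\|_\Gamma\lesssim h^s,\qquad\|Q_h\bar u_h\|_{H^s(\Gamma)}\lesssim1.\label{m3}
\end{gather}
If $\Psi(v)=\alpha v^2/2$ with $\alpha\ge0$, then also $\sqrt\alpha\,\|\bar u-\bar u_h\|_\Gamma\lesssim h$. If in addition $\O$ is convex, then \eqref{m3} holds with $s=1/2$. No constant depends on $\Psi$, $\alpha$ or $h$.
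\end{theorem}
\begin{proof}
Theorems \ref{cea} and \ref{approx}, together with \eqref{k3}, give \eqref{m1}. For the Tikhonov cost, $B(v)\ge\frac\alpha2\|v-\bar u\|_\Gamma^2$, which gives the bound with $\sqrt\alpha$.

Put $w_h:=P_0\bar u-\bar u_h$ and $N:=\sum_eh_e\|w_h\|_e^2$. Let $\phi_h\in M_h$ have mean normal derivative $h_ew_h$ on each $e\in\cE_h^b$, with all other degrees of freedom zero. By scaling, $\|\phi_h\|_h^2\lesssim N$. Hence
\[
N=\langle w_h,\partial_nE_h\phi_h\rangle\lesssim\|Sw_h\|\,N^{1/2}\lesssim hN^{1/2}.
\]
With Theorem \ref{approx} we get $\sum_eh_e\|\bar u-\bar u_h\|_e^2\lesssim h^2$. There are $O(h^{-1})$ boundary edges, so the Cauchy-Schwarz inequality gives \eqref{m2}.

Finally, write $Q_h\bar u_h=Q_h\bar u+Q_h(\bar u_h-\bar u)$. For $s\le1/2$, Lemma \ref{Q} and \eqref{m1} give
\[
h^{-s}\|\bar u-Q_h\bar u_h\|_\Gamma+\|Q_h\bar u_h\|_{H^s(\Gamma)}\lesssim\|\bar u\|_{H^s(\Gamma)}+h^{1/2-s}.
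\]
Theorems \ref{Hs} and \ref{endpoint} complete the proof.
\end{proof}

Both $U_h$ and the range of $Q_h$ have dimension $\simeq h^{-1}$. By the next theorem and \eqref{k3}, no control space of that size gives a uniform order above $2$ for the objective, or above $1/2$ for the $L_2$ error.

\begin{theorem}\label{sharp}
Let $\Psi=0$ and $f=0$, and let $\mathcal V\subset L_2(\Gamma)$ be a subspace of dimension $n\ge1$. There is a desired state, bounded in $H^1(\O)\cap C^{0,1/2}(\bar\O)$ independently of $\mathcal V$ and $n$, such that
\[
\|S(\bar u-v)\|\gtrsim n^{-1},\qquad\|\bar u-v\|_\Gamma\gtrsim n^{-1/2}\qquad\forall~v\in\mathcal V.
\]
\end{theorem}
\begin{proof}
Divide a fixed closed segment in the interior of a side into $N=2n+2$ equal cells $K$, with bumps $\xi_K$ as in Section 3.2. For signs $\sigma_K$ and a small fixed $c>0$ put
\[
u:=\frac{u_a+u_b}2+cN^{-1/2}\sum_K\sigma_K\xi_K\in U_{ad},\qquad y_d:=Su.
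\]
Then $\bar u=u$. The function $u$ is bounded in $H^{1/2}(\Gamma)\cap C^{0,1/2}(\Gamma)$ and is constant near the corners, so $y_d$ is bounded as claimed.

The squared distance from a sign vector to a subspace of $\mathbb R^N$ of dimension at most $N/2$ is, on average over the signs, at least $N/2$. Hence, for some choice of signs, $\sum_K\langle u-v,\xi_K\rangle^2\gtrsim N^{-2}$ for all $v\in\mathcal V$. By the proof of \eqref{bessel}, this sum is $\lesssim\|S(u-v)\|^2$. By the Cauchy-Schwarz inequality, it is also $\lesssim N^{-1}\|u-v\|_\Gamma^2$.
\end{proof}

We end by showing that discretizing the state does not give such estimates. Let $f=0$. For $v_h\in U_h$ let $S_hv_h$ be the Crouzeix-Raviart function with boundary midpoint values $v_h$ that minimizes $\|\nabla_h\cdot\|$. Let $u_h^{CR}$ minimize
\[
\tfrac12\|S_hv_h-y_d\|^2+\tfrac\alpha2\|v_h\|_\Gamma^2\quad\text{over }U_{h,ad}.
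\]
This is the scheme of \cite{CS}. The scheme of \cite{CG} differs only in the term multiplied by $\alpha$, so on a fixed mesh it has the same limit as $\alpha\to0$.

\begin{theorem}\label{lock}
Let $u_a<0<u_b$, $f=0$ and $\Psi(v)=\alpha v^2/2$. There are a polynomial $y_d$ and a family of meshes satisfying \eqref{graded} such that, for small $h$ and all $\alpha\in[0,h]$,
\[
\|\bar y-S_hu_h^{CR}\|\gtrsim h^{1/2},\qquad\|\bar u-u_h^{CR}\|_{L_1(\Gamma)}\gtrsim1.
\]
\end{theorem}
\begin{proof}
Let $\theta$ be the square of the product of affine functions defining the distinct lines that contain the sides. Put $y_d:=\Delta\theta$. Since $\partial_n\theta=0$, we have $\bar u=0$ and $\bar y=0$ for every $\alpha$. Choose a closed segment $\Gamma'$ in the interior of a side on which $y_d>0$. Start with any graded family. Split each triangle $K$ with base in $\Gamma'$ into three, by joining its apex to the trisection points of the base. The new meshes are still shape regular and graded.

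\emph{Step 1: a discrete harmonic function supported in $K$.} After a similarity, $K$ has apex $(0,1)$ and base points $(b_i,0)$, where $b_i=b_0+i\ell$, $0\le i\le3$, and $\ell\simeq1$. Let $\psi$ be continuous and piecewise linear, with value $1$ at $(b_1,0)$, $-1$ at $(b_2,0)$, and $0$ at all other vertices. Write $\psi(x)$ for $\psi(x,0)$. Define a piecewise linear function $v_K$ on $K$ by
\[
\nabla_hv_K=(-\partial_2\psi,\partial_1\psi),\qquad v_K(x/2,1/2)=V(x):=\int_{b_0}^x\psi-\tfrac12x\psi(x).
\]
These conditions are compatible, because $-\partial_2\psi=\psi(x)-x\psi'(x)=2V'(x)$ on each of the three triangles. Since $V(b_0)=V(b_3)=0$, the extension of $v_K$ by zero is a Crouzeix-Raviart function. Its piecewise gradient has continuous normal components, so it is discrete harmonic. The centroid rule and integration by parts give
\[
\int_Kv_K=\frac12\int_{b_0}^{b_3}\Big(V+\frac{x(\psi-x\psi')-\psi'}6\Big)dx=-\frac12\int_{b_0}^{b_3}x\psi\,dx=\frac{\ell^2}2.
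\]
On the original scale, $|v_K|\lesssim1$ and $(y_d,v_K)\gtrsim h^2$ for small $h$.

\emph{Step 2: the lower bounds.} Put $y_h:=S_hu_h^{CR}$. If a constraint is active on one of the three base edges of $K$, then $\|y_h\|_{L_\infty(K)}\gtrsim1$. Otherwise $(y_h-y_d,v_K)+\alpha\langle u_h^{CR},v_K\rangle=0$. This gives $h^2\lesssim(h^2+\alpha h)\|y_h\|_{L_\infty(K)}$, and the same conclusion follows. There are $\simeq h^{-1}$ triangles $K$, so $\|y_h\|^2\gtrsim h$.

Let $u_e$ be the value of $u_h^{CR}$ on $e$. For a base edge $e$ of $K$ we have $\|y_h\|^2_{L_\infty(K)}\lesssim u_e^2+\|\nabla_hy_h\|_K^2$. Comparison with the extension that vanishes at all interior midpoints gives $\|\nabla_hy_h\|^2\lesssim\sum_eu_e^2$. Hence $\sum_eu_e^2\gtrsim h^{-1}$. Only $O(1+R^\mu/h)$ boundary edges lie within distance $R$ of the corners. Since the $u_e$ are bounded, for a small fixed $R$ the remaining edges carry at least half of this sum. These edges have length $\simeq h$, so $\|u_h^{CR}\|_{L_1(\Gamma)}\gtrsim1$.
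\end{proof}

\end{document}
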